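# Minimax Rates for Sparse PCA: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Vu and Lei's minimax lower and upper bounds for estimating a leading eigenvector that lies in an $\ell_q$ ball, $q\in[0,1]$. The lower bound comes from Jensen's inequality under a product prior, with no packing set and no reduction to testing. The upper bound comes from rounding two vectors to the integer lattice and taking one union bound. It treats all $q\in[0,1]$ together and uses no chaining, covering numbers or truncation. The only concentration result we use is the scalar Bernstein inequality. Both bounds are obtained in a slightly stronger form than the original.

## 1 Introduction

When the number of variables $p$ is large relative to the sample size $n$, principal components analysis (PCA) can fail to locate the leading eigenvector of the covariance matrix. Sparsity of that eigenvector restores consistency, and Vu and Lei [16] determined how quickly the error can then decrease. Their lower bound rests on a sparse Varshamov–Gilbert packing and Fano's inequality. Their upper bound is proved in three cases, two of which use Mendelson's theorem on quadratic processes and Talagrand's majorizing measure theorem. In this paper we prove both bounds by elementary arguments.

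### 1.1 Subspace Estimation

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with mean $\mu$ and covariance matrix $\Sigma$. Let $\lambda_1>\lambda_2\ge0$ be the two largest eigenvalues of $\Sigma$, and let $\theta$ be a unit eigenvector for $\lambda_1$. The target is the line spanned by $\theta$. The sample covariance matrix is
$$S=\frac1n\sum_{i=1}^nX_iX_i^T-\bar X\bar X^T .$$

### 1.2 Sparsity Constraints

For $q\in[0,1]$ write
$$\|x\|_q^q=\sum_{j:\,x_j\ne0}|x_j|^q,\qquad \mathbb B_q^p(R_q)=\{x\in\mathbb R^p:\|x\|_q^q\le R_q\}.$$
At $q=0$ the sum counts the nonzero entries. For every $q\in[0,1]$ we have $\|x\pm y\|_q^q\le\|x\|_q^q+\|y\|_q^q$, and $\|cx\|_q^q=c^q\|x\|_q^q$ when $c>0$.

### 1.3 Minimax Framework and High-Dimensional Scaling

**Parameter space.** Fix $\lambda_1$, $\lambda_2$ and $R_q$. The class $\mathcal M_q$ consists of the laws of all samples as in Section 1.1 with $\theta\in\mathbb B_q^p(R_q)$.

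**Loss function.** An estimator $\hat\theta\in\mathbb R^p$ incurs the loss
$$\epsilon=\|\hat\theta\hat\theta^T-\theta\theta^T\|_F .$$
If $\hat\theta$ is a unit vector, expanding the square gives $\epsilon^2=2(1-\langle\hat\theta,\theta\rangle^2)$.

**Scaling.** All bounds are non-asymptotic. No constant depends on $(n,p,R_q,\lambda_1,\lambda_2)$.

### 1.4 $\ell_q$-Constrained Eigenvector Estimation

The upper bound concerns the estimator analyzed in [16], namely any measurable choice of
$$\hat\theta\in\arg\max\{x^TSx:\ \|x\|_2=1,\ x\in\mathbb B_q^p(R_q)\}.\tag{1}$$
For $q=1$ it goes back to Jolliffe, Trendafilov and Uddin [8].

### 1.5 Related Work

Vu and Lei [17] extended their results to subspaces. Under further regularity conditions, and again using empirical process theory, they obtained an upper bound that is linear in $R_q$ and sharp in the eigenvalues. Birnbaum, Johnstone, Nadler and Paul [1] and Cai, Ma and Wu [2] studied Gaussian spiked models, with estimators other than (1). From [16] we keep the idea of perturbing a coordinate vector in a spiked model, the divergence calculation, and the curvature inequality that starts the upper bound. Each is derived here in a few lines.

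The simplest route to the upper bound that we can assemble from earlier work goes through nets. For $q=0$, one builds a net on each support by a volume argument, passes from the net to the sphere, and takes a union over supports; see Rigollet and Hütter [14] for this method. For soft sparsity one adds a decomposition into sorted blocks of coordinates, as in Plan and Vershynin [12, Lemma 3.1], or the related transfer argument of Loh and Wainwright [10]. Lemma 3.2 replaces all four steps with one rounding formula and one binomial coefficient. Controlling constrained PCA through a restricted bilinear form, as we do, also appears in Yi and Neykov [18].

Randomized rounding is due to Raghavan and Thompson [13]. Feige and Ofek [5] used convex hulls of lattice points to bound bilinear forms. Klartag and Livshyts [9] discretized the sphere by random rounding, and counted lattice points through their $\ell_1$ norm. We round with a single shared uniform variable, which is Madow's systematic sampling [11]. This preserves an integer bound on the $\ell_1$ norm, so sparsity survives the rounding.

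Duchi and Wainwright [4] removed packing sets from Fano's method, at the cost of counting Hamming neighborhoods. Gerchinovitz, Ménard and Stoltz [6] replaced events in Fano's inequality by $[0,1]$-valued variables. Our lower bound is in the same spirit. It combines the independent blocks prior (see Johnstone [7]) with the Donsker–Varadhan change of measure [3], whose use for statistical lower bounds is developed by Zhang [19]. The exponential moment we need factors over blocks, so nothing has to be counted. There is also no additive $\log2$, the term that forces $p$ to be large in the argument of [16].

Section 2 states the two bounds, Section 3 proves them, and Section 4 comments on extensions. Three short lemmas are stated where they are used and proved in the Appendix.

## 2 Main Results

Put $\bar R_q=R_q-1$ and
$$\sigma^2=\frac{\lambda_1\lambda_2}{(\lambda_1-\lambda_2)^2},\qquad \bar s=\bar R_q^{\frac2{2-q}},\qquad \bar L=\log\frac{p-1}{\bar s}.$$
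The lower bound holds in the following sparse regime.

**Assumption 2.1.** For some $\alpha\in(0,1]$ and $\kappa>0$ that depend only on $q$,
$$\bar R_q\le\kappa^q(p-1)^{1-\alpha}\,\bar s^{\,\alpha}\Big[\frac{\sigma^2\bar L}{n}\Big]^{q/2}\tag{2}$$
and
$$1\le\bar R_q\le e^{-1}(p-1)^{1-q/2}.\tag{3}$$

This is the assumption of [16], without its requirement that $\kappa$ be small.

**Theorem 2.1 (Lower Bound for Sparse PCA).** *Let $q\in[0,1]$. Under Assumption 2.1, every estimator $\hat\theta$ has*
$$\sup_{P\in\mathcal M_q}\mathbb E_P\,\epsilon\ \ge\ \frac{\sqrt\alpha}{21\max\{1,\kappa\}}\,\min\Big\{1,\ \bar R_q^{1/2}\Big[\frac{\sigma^2\bar L}{n}\Big]^{\frac12-\frac q4}\Big\}.$$

The upper bound needs a tail condition. For $\nu\in\{1,2\}$, let $\|Y\|_{\psi_\nu}=\inf\{c>0:\mathbb E\exp(|Y/c|^\nu)\le2\}$ be the Orlicz norm.

**Assumption 2.2.** We have $X_i=\mu+\Sigma^{1/2}Z_i$, where the $Z_i$ are i.i.d. with mean zero and identity covariance, and $\|\langle Z_i,x\rangle\|_{\psi_2}\le K$ for all unit vectors $x$.

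Put
$$\tilde\sigma=\frac{\lambda_1}{\lambda_1-\lambda_2},\qquad s=R_q^{\frac2{2-q}},\qquad L=\log\frac{ep}{s}.$$

**Theorem 2.2 (Upper Bound for Sparse PCA).** *Let $q\in[0,1]$ and $1\le R_q\le p^{1-q/2}$. For every law in $\mathcal M_q$ that satisfies Assumption 2.2, the estimator (1) has*
$$\mathbb E\,\epsilon^2\le C\min\Big\{1,\ R_q\Big[\frac{\tilde\sigma^2L}{n}\Big]^{1-\frac q2}\Big\},$$
*where $C$ depends only on $K$.*

This contains all three cases of the upper bound in [16]. Indeed, (3) gives $R_q\le2\bar R_q\le(2/e)p^{1-q/2}$. Hence $p/s\ge e/2$, and so $L\le5\log(p/s)\le5\log p$. Using also $R_q\le R_q^2$ and $(\mathbb E\epsilon)^2\le\mathbb E\epsilon^2$, we get
$$
\begin{aligned}
\mathbb E\epsilon^2&\le5C\min\big\{1,\ R_q^2\,[\tilde\sigma^2n^{-1}\log p]^{1-q/2}\big\}&&\text{if }0<q<1,\\
\mathbb E\epsilon^2&\le5C\min\big\{1,\ R_1[\tilde\sigma^2n^{-1}\log(p/R_1^2)]^{1/2}\big\}&&\text{if }q=1,\\
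(\mathbb E\epsilon)^2&\le5C\min\big\{1,\ R_0\,\tilde\sigma^2n^{-1}\log(p/R_0)\big\}&&\text{if }q=0.
\end{aligned}
$$
Theorem 2.2 improves $R_q^2$ to $R_q$ in the first line and controls the second moment in the third. Condition (3) also gives $L\le3\bar L$. Thus, under Assumption 2.1, the two theorems agree in $(n,p,R_q)$ for every $q\in[0,1]$.

## 3 Proofs of Main Results

We write $D(\cdot\,\|\,\cdot)$ for Kullback–Leibler divergence, and set $g=\lambda_1-\lambda_2$ and $W=S-\Sigma$.

### 3.1 Proof of the Lower Bound (Theorem 2.1)

The claim is trivial if $\lambda_2=0$, so assume $\lambda_2>0$. We hide one entry of height $h$ in each of $d$ blocks of $m$ coordinates. The integers $d\ge1$, $m\ge2$ and the number $h>0$ will be chosen at the end, subject to
$$dm\le p-1,\qquad dh^2\le1,\qquad dh^q\le\bar R_q,\qquad 3nh^2\le\sigma^2\log m.\tag{4}$$
Label $1+dm$ distinct coordinate vectors as $\mathbf e_0$ and $\mathbf e_{bj}$, with $1\le b\le d$ and $1\le j\le m$. For $J\in\{1,\dots,m\}^d$ let
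$$\theta_J=\sqrt{1-dh^2}\;\mathbf e_0+h\sum_{b=1}^d\mathbf e_{bJ_b}.$$
By (4), this is a unit vector in $\mathbb B_q^p(R_q)$. For a unit vector $x$, let $P_x$ be the law of $n$ independent draws from $N(0,\,gxx^T+\lambda_2I_p)$. Then $P_{\theta_J}\in\mathcal M_q$.

**Lemma 3.1.** *For unit vectors $x$ and $y$,*
$$D(P_x\|P_y)=\frac{n}{2\sigma^2}\big(1-\langle x,y\rangle^2\big).$$

We compare two joint laws of $J$ and the data. In both, $J$ is uniform. Given $J$, the data have law $P_{\theta_J}$ under $\mathbb P$ and law $P_{\mathbf e_0}$ under $\mathbb Q$. Lemma 3.1 and (4) give
$$D(\mathbb P\|\mathbb Q)=\frac{ndh^2}{2\sigma^2}\le\frac d6\log m.\tag{5}$$

**The loss.** Given an estimator $\hat\theta$, define
$$w_{bj}=\frac{\hat\theta_{bj}^2}{\sum_{l=1}^m\hat\theta_{bl}^2}\quad(\text{with }0/0=0),\qquad M=\sum_{b=1}^dw_{bJ_b}\in[0,d].$$
Applying the matrix $\theta_J\theta_J^T-\hat\theta\hat\theta^T$ to $\theta_J$ shows that $\epsilon\ge\|\theta_J-\langle\hat\theta,\theta_J\rangle\hat\theta\|_2$. Block $b$ of this vector is $h\mathbf e_{bJ_b}$ minus a multiple of block $b$ of $\hat\theta$. By Pythagoras, its squared length is at least $h^2(1-w_{bJ_b})$. Summing over blocks,
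$$\epsilon\ge h\sqrt{d-M}\ge h\sqrt d\,(1-M/d).\tag{6}$$

**Change of measure.** Under $\mathbb Q$, the $J_b$ are independent of one another and of the data. Since $m^w\le1+(m-1)w$ for $w\in[0,1]$,
$$\mathbb E_{\mathbb Q}\big[m^M\mid\text{data}\big]=\prod_{b=1}^d\frac1m\sum_{j=1}^mm^{w_{bj}}\le\Big(2-\frac1m\Big)^d\le m^{2d/3}.$$
The last step uses $(3/2)^3\le2^2$ when $m=2$, and $2^3\le m^2$ when $m\ge3$. By Jensen's inequality,
$$(\log m)\,\mathbb E_{\mathbb P}M-D(\mathbb P\|\mathbb Q)=\mathbb E_{\mathbb P}\log\Big(m^M\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}\Big)\le\log\mathbb E_{\mathbb Q}\,m^M\le\frac{2d}3\log m .$$
With (5), this gives $\mathbb E_{\mathbb P}M\le5d/6$. So by (6),
$$\sup_{P\in\mathcal M_q}\mathbb E_P\,\epsilon\ge\mathbb E_{\mathbb P}\,\epsilon\ge\frac{h\sqrt d}{6}.\tag{7}$$

**Choice of $d$, $m$ and $h$.** Increasing $\kappa$ preserves (2), so assume $\kappa\ge1$. Put
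$$t=\frac{\sigma^2\bar L}n,\qquad \beta=\min\{\kappa\sqrt t,\ \bar s^{-1/2}\},\qquad a=\bar R_q\beta^{-q}=\max\{\bar R_q\kappa^{-q}t^{-q/2},\ \bar s\}.$$
By (3), $\bar s\ge1$ and $\bar L\ge1$. Since $\bar s=(p-1)e^{-\bar L}$, condition (2) gives $1\le a\le(p-1)e^{-\alpha\bar L}$. Moreover,
$$a\beta^2=\bar R_q\beta^{2-q}=\min\{\kappa^{2-q}\bar R_qt^{1-q/2},\ 1\}.\tag{8}$$
Take
$$m=\lceil e^{\alpha\bar L}\rceil,\qquad d=\max\{1,\lfloor a/2\rfloor\},\qquad h=\frac\beta\kappa\sqrt{\frac\alpha3}.$$
Then $2\le m\le\min\{p-1,\ 2(p-1)/a\}$, which gives the first condition in (4). The second and third follow from $d\le a$, $h\le\beta$ and (8). The fourth holds because $3nh^2\le\alpha nt=\sigma^2\alpha\bar L$. Finally $d\ge a/4$, so (8) yields
$$dh^2\ge\frac{\alpha}{12\kappa^2}\min\{1,\ \bar R_qt^{1-q/2}\}.$$
Substitute this into (7) and note that $6\sqrt{12}<21$. ∎

### 3.2 Proof of the Upper Bound (Theorem 2.2)

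The first lemma places hard and soft sparse vectors in the convex hull of the same finite set.

**Lemma 3.2 (Rounding).** *For an integer $k\ge1$, let*
$$V_k=\{z\in\mathbb Z^p:\ \|z\|_1\le k,\ \|z\|_2^2\le3k\}.$$
*Then $|V_k|\le[e(1+2p/k)]^k$. If $q\in[0,1]$, $\|x\|_q^q\le k$ and $\|x\|_2^2\le k$, then $x$ lies in the convex hull of $V_k$.*

The second is Bernstein's inequality for one fixed pair of vectors.

**Lemma 3.3.** *Under Assumption 2.2 there is $c_K>0$, depending only on $K$, such that for all $x,y\in\mathbb R^p$ and $\eta\in[0,1]$,*
$$\Pr\big(x^TWy>\eta\lambda_1\|x\|_2\|y\|_2\big)\le6e^{-c_Kn\eta^2}.$$

**The scale.** Put $t=\tilde\sigma^2L/n$ and $r^2=R_qt^{1-q/2}$. Since $\epsilon^2\le2$, we may assume $r<1$, that is, $t<1/s$. Then
$$N:=\frac{r^2}t=R_qt^{-q/2}\ge s\ge1,\qquad N^{1-q/2}=R_qr^{-q}.$$
Let $k=\lceil4N\rceil$, so that $s\le k\le5N$. Because $s\le p$ and $L\ge1$,
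$$k^{1-q/2}\ge2R_qr^{-q},\qquad \log|V_k|\le k\log\frac{3ep}s\le15NL.\tag{9}$$

**The basic inequality.** Let
$$u=\hat\theta-\theta,\qquad v=\hat\theta+\theta,\qquad \delta=\sqrt{1-\langle\hat\theta,\theta\rangle^2}=\epsilon/\sqrt2 .$$
The spectral decomposition of $\Sigma$ gives $\hat\theta^T\Sigma\hat\theta\le\lambda_1(1-\delta^2)+\lambda_2\delta^2=\theta^T\Sigma\theta-g\delta^2$. Since $\theta$ is feasible in (1), $\hat\theta^TS\hat\theta\ge\theta^TS\theta$. Therefore
$$u^TWv=\hat\theta^TW\hat\theta-\theta^TW\theta\ge g\delta^2.\tag{10}$$
Also $\|u\|_2\|v\|_2=2\delta$. Each of these two norms is at most $2$, so each is at least $\delta$.

**The union bound.** Fix $\tau\in[r,1]$ and suppose that $\delta>\tau$. Set
$$x=\sqrt k\,\frac u{\|u\|_2},\qquad y=\sqrt k\,\frac v{\|v\|_2}.$$
Both $u$ and $v$ lie in $\mathbb B_q^p(2R_q)$. So by (9), $\|x\|_q^q$ and $\|y\|_q^q$ are at most $k^{q/2}\cdot2R_qr^{-q}\le k$. By Lemma 3.2, $x$ and $y$ lie in the convex hull of $V_k$. By bilinearity and (10), some $z,z'\in V_k$ satisfy
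$$z^TWz'\ \ge\ x^TWy\ =\ \frac{k\,u^TWv}{2\delta}\ >\ \frac{kg\tau}2\ \ge\ \frac{\tau}{6\tilde\sigma}\,\lambda_1\|z\|_2\|z'\|_2 .$$
Since $\tilde\sigma\ge1$, Lemma 3.3 applies to each pair with $\eta=\tau/(6\tilde\sigma)$. Hence
$$\Pr(\delta>\tau)\le6|V_k|^2\exp\Big(-\frac{c_Kn\tau^2}{36\tilde\sigma^2}\Big).$$
This also holds for $\tau>1$, where the left side is zero. Now $nr^2/\tilde\sigma^2=NL$, so (9) gives
$$\Pr(\delta^2>\gamma r^2)\le6\exp\big\{NL\,(30-c_K\gamma/36)\big\}\qquad\text{for all }\gamma\ge1.\tag{11}$$
Let $\gamma_0=\max\{1,\ 1080/c_K\}$. Integrating (11) over $\gamma\ge\gamma_0$ and using $NL\ge1$, we obtain
$$\mathbb E\epsilon^2=2\,\mathbb E\delta^2\le2\,(\gamma_0+216/c_K)\,r^2 .\qquad∎$$

## 4 Conclusion and Further Extensions

The minimax bounds of [16] follow from one change of measure and one rounding. The upper bound argument also gives the exponential tail (11), and it applies to any feasible $\hat\theta$ with $\hat\theta^TS\hat\theta\ge\theta^TS\theta$, whether or not $\hat\theta$ is a maximizer.

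As in [16], the upper bound involves $\tilde\sigma^2$ where the lower bound involves $\sigma^2=(\lambda_2/\lambda_1)\tilde\sigma^2$. We have not tried to close this gap. It is closed under additional hypotheses in [2, 17].

## A Appendix

### A.1 Additional Technical Tools

We use two elementary facts about Orlicz norms. The first is $\|YY'\|_{\psi_1}\le\|Y\|_{\psi_2}\|Y'\|_{\psi_2}$ [15, Lemma 2.7.7]. The second is $\|Y-\mathbb EY\|_{\psi_1}\le2\|Y\|_{\psi_1}$, which follows from the triangle and Jensen inequalities.

**Bernstein's inequality** [15, Corollary 2.8.3]. *There is an absolute constant $c>0$ with the following property. If $Y_1,\dots,Y_n$ are independent with mean zero and $\|Y_i\|_{\psi_1}\le B$, then for all $\eta\ge0$,*
$$\Pr\Big(\Big|\frac1n\sum_{i=1}^nY_i\Big|\ge\eta\Big)\le2\exp\Big(-cn\min\Big\{\frac{\eta^2}{B^2},\frac\eta B\Big\}\Big).$$

### A.2 Proofs for Theorem 2.1

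**Proof of Lemma 3.1.** Write $\Sigma_x=gxx^T+\lambda_2I_p$. Then $\det\Sigma_x=\det\Sigma_y$ and $\Sigma_y^{-1}=\lambda_2^{-1}I_p-\frac g{\lambda_1\lambda_2}yy^T$. Taking the expectation of the Gaussian log-likelihood ratio,
$$D(P_x\|P_y)=\frac n2\operatorname{tr}\big(\Sigma_y^{-1}(\Sigma_x-\Sigma_y)\big)=\frac{ng}2\big(x^T\Sigma_y^{-1}x-y^T\Sigma_y^{-1}y\big)=\frac{ng^2}{2\lambda_1\lambda_2}\big(1-\langle x,y\rangle^2\big).\qquad∎$$

### A.3 Proofs for Theorem 2.2

**Proof of Lemma 3.2.** A point of $V_k$ is determined by the positive and negative parts of its entries. These are $2p$ nonnegative integers with sum at most $k$. Hence $|V_k|\le\binom{2p+k}{k}\le[e(1+2p/k)]^k$.

For the second claim, we may assume by sign symmetry that all $x_j\ge0$. The function $\nu\mapsto\sum_{x_j>0}x_j^\nu$ is convex, and is at most $k$ at $\nu=q$ and at $\nu=2$. So $\|x\|_1\le k$. Let $T_0=0$ and $T_j=x_1+\dots+x_j$, let $U$ be uniform on $[0,1)$, and define
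$$z_j=\lfloor T_j+U\rfloor-\lfloor T_{j-1}+U\rfloor .$$
Since $\mathbb E\lfloor T+U\rfloor=T$ for every real $T$, we have $\mathbb Ez=x$. It remains to check that $z$ always lies in $V_k$.

We have $0\le z_j\le x_j+1$, and the sum telescopes to $\|z\|_1=\lfloor T_p+U\rfloor\le k$. Each $j$ has either $z_j=0$ or $(z_j-1)^2\le x_j^2$. In both cases $z_j^2\le x_j^2+2z_j$. Summing over $j$ gives $\|z\|_2^2\le3k$. ∎

**Proof of Lemma 3.3.** The event is empty if $x=0$ or $y=0$, so we may take $x$ and $y$ to be unit vectors. Put $\xi_i=\langle X_i-\mu,x\rangle/\sqrt{\lambda_1}$ and $\zeta_i=\langle X_i-\mu,y\rangle/\sqrt{\lambda_1}$. By Assumption 2.2, these have mean zero and $\psi_2$ norm at most $K$. We have
$$\frac{x^TWy}{\lambda_1}=\frac1n\sum_{i=1}^n(\xi_i\zeta_i-\mathbb E\xi_i\zeta_i)-\Big(\frac1n\sum_{i=1}^n\xi_i\Big)\Big(\frac1n\sum_{i=1}^n\zeta_i\Big).$$
If all three averages are at most $\eta/2$ in absolute value, the right side is at most $\eta/2+\eta^2/4\le\eta$.

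By Section A.1 and the bound $\|1\|_{\psi_2}<2$, the summands of each average have $\psi_1$ norm at most $B=2\max\{K,K^2\}$. Apply Bernstein's inequality to each average at level $\eta/2$. Since $\eta\le1$, the lemma follows with $c_K=c\min\{1/(4B^2),\ 1/(2B)\}$. ∎
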